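# Sparsity of Gaussian Mixture NPMLEs in Growing Dimension: Exact Exponents and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian location mixture with bounded means has polylogarithmically many atoms, with or without random reweighting. We let the dimension $d$ grow with the sample size $n$. For the reweighted NPMLE over any compact subset of a ball of radius $S$, we prove a joint bound on support size, likelihood gap and Hellinger loss whose constants do not depend on $d$. When the weights tend to one slowly, this bound gives the exact worst-case exponent of the support size. The estimator has $n^{o(1)}$ atoms for $d\le(\log n)^{1+o(1)}$, and $n^{(\gamma-1)/(2\gamma-1)+o(1)}$ atoms for $d=(\log n)^\gamma$ with $1<\gamma<2$. It has $n^{\max(1/3,\beta)+o(1)}$ atoms for $S\sqrt d=\beta\log n$ with $0<\beta<1$. For $\beta>1$, every maximizer over the ball has at least $n$ atoms. When the means lie on a sphere and the true mixing distribution is not nearly a point mass, the same exponents hold for the ordinary NPMLE.

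## 1 Introduction

Consider independent observations $X_1,\dots,X_n$ in $\mathbb R^d$ with density $f_{G^*}$, where
$$f_G(x)=\int\phi_d(x-\theta)\,dG(\theta)$$
and $\phi_d$ is the standard normal density. The unknown $G^*$ belongs to the set $\mathcal P(K)$ of probability measures on a compact set $K\subset B(0,S)$. For positive weights $w$, let
$$\widehat G_w\in\operatorname*{arg\,max}_{G\in\mathcal P(K)}\sum_{i=1}^n w_i\log f_G(X_i).\tag{1}$$
Equal weights give the ordinary NPMLE of Kiefer and Wolfowitz (1956). Independent $\mathrm{Gamma}(\alpha,\alpha)$ weights give the randomly reweighted NPMLE of Jiang (2026). Neither estimator penalizes the number of atoms, and we ask how many atoms they use.

Lindsay (1983) showed that some maximizer has at most $n$ atoms. Polyanskiy and Wu (2020) obtained $O(\log n)$ atoms for sub-Gaussian data on the line, and Wang (2026) proved almost-sure uniqueness of the unconstrained NPMLE in every dimension. Jiang (2026, Theorem 1) proved that, with high probability, the reweighted NPMLE is unique, has $O\{(\log n/\log\log n)^d+\log n\}$ atoms, nearly maximizes the ordinary likelihood, and is accurate in Hellinger distance. Han, Shen and Wu (2026) then proved the bound $O_{\mathbb P}\{(\log n/\log\log n)^d\}$ for the ordinary NPMLE over a cube, an order that cannot be improved.

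These support bounds treat $d$ as a constant, and $(\log n/\log\log n)^d$ already exceeds $n$ at $d=\log n$. High-dimensional results are available for mixtures with a bounded number of components (Doss et al., 2023) and for sparse approximate maximizers (Li and Barron, 1999). They do not control the support of an exact nonparametric maximizer.

We remove the fixed-dimension hypothesis from Jiang's theorem. Theorem 1 gives all four of its conclusions with explicit dependence on $d$, and reduces to it when $d$ is fixed. It also lowers the required concentration $\alpha$ from the effective dimension to a multiple of $\log n$. For $K=B(0,S)$ and $\alpha=n^{o(1)}$, Theorem 1 and the lower bounds of Theorem 3 determine the worst case over $G^*$:

| Dimension | Number of atoms |
|---|---|
| $d\le(\log n)^{1+o(1)}$ | $n^{o(1)}$ |
| $d=(\log n)^{\gamma}$, $1<\gamma<2$ | $n^{(\gamma-1)/(2\gamma-1)+o(1)}$ |
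| $S\sqrt d=\beta\log n$, $0<\beta<1$ | $n^{\max(1/3,\beta)+o(1)}$ |
| $S\sqrt d\ge(1+\varepsilon)\log n$ | at least $n$, for every $G^*$ |

Sparsity therefore persists up to $d\sim(\log n)^2/S^2$ and fails beyond it. The lower bounds also apply to the ordinary NPMLE. Theorem 2 gives matching upper bounds for the ordinary NPMLE when $K$ lies on a sphere and $G^*$ is not nearly a point mass. For the ordinary NPMLE over a general $K$, the upper bound remains open.

The table cannot be obtained by tracking constants in Jiang's argument. With $d=(\log n)^\gamma$, that calculation gives the exponent $2(\gamma-1)/(3-2\gamma)$, which reaches one at $\gamma=5/4$. The correct exponent there is $1/6$. We keep Jiang's curvature inequality and her or his method of changing variables in the weights, but use a map that needs no localization. The part of the model outside a low-dimensional subspace then enters through its Gaussian width and need not be negligible. For the ordinary NPMLE we perturb the observations instead, and use the fact that differentiation acts triangularly on a span of exponentials.

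Section 2 states the main results. Section 3 gives a bound for general kernels, and Section 4 applies it to Gaussian mixtures. Section 5 treats the ordinary NPMLE, and Section 6 discusses what is left open. Proofs are in the appendices.

**Notation.** Operations on vectors in $\mathbb R^n$ act coordinatewise. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\phi$ for the norm of $L^2(\phi_d)$, and $\mathbb S=\{\theta:\|\theta\|=S\}$. The mean of $G$ is $\bar\theta_G$, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We put
$$e_\theta(x)=e^{\theta^\top x-\|\theta\|^2/2},\qquad F_G=f_G/\phi_d=\int e_\theta\,dG,\qquad F_*=F_{G^*}.$$
Constants $C,c$ depend only on $S$ and a confidence exponent $b>0$, unless subscripted, and $n$ is large in terms of these.

## 2 Model, estimators, and main results

### 2.1 Mixtures in growing dimension

**Assumption 1.** The radius $S>0$ is fixed. The dimension $d\ge1$, the compact set $K\subset B(0,S)$ and $G^*\in\mathcal P(K)$ may depend on $n$, and $S\sqrt d\le2\log n$.

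Larger dimensions are covered by Theorem 3(ii). When we state exponents, we assume that the limits
$$\gamma=\lim\frac{\log d}{\log\log n},\qquad \beta=\lim\frac{S\sqrt d}{\log n}$$
exist, as they do along subsequences. Then $\gamma\le2$, and $\beta>0$ forces $\gamma=2$. Define
$$\psi=\begin{cases}0,&\gamma\le1,\\ (\gamma-1)/(2\gamma-1),&\gamma>1,\end{cases}\qquad \kappa=\max\{\psi,\beta\}.$$

### 2.2 The estimators

An *extreme optimizer* is an extreme point of the set of maximizers in (1). Let $s_{\rm ext}(w)$ be the largest number of atoms of an extreme optimizer. All maximizers share the fitted vector $(f_{\widehat G_w}(X_i))_{i\le n}$. As in Jiang (2026), we compare a fit with the ordinary NPMLE $\widehat G_{\mathbf 1}$ through
$$\Delta L_n(G)=\sum_i\log\frac{f_{\widehat G_{\mathbf 1}}(X_i)}{f_G(X_i)},\qquad D_n(G)=\sum_i\Big\{\log\frac{f_{\widehat G_{\mathbf 1}}(X_i)}{f_G(X_i)}\Big\}^2 .$$

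Weights $W$ are always independent of the data. We call them *admissible* if $\mathbb P(\|W-\mathbf 1\|_\infty\le1/2)\to1$. This includes $W=\mathbf 1$, and it includes Gamma weights whenever $\alpha/\log n\to\infty$.

### 2.3 The joint theorem in growing dimension

Put
$$t=S+2+\sqrt{2(b+5)\log n},\qquad T=\sqrt d+t,\qquad \tau_m(s)=\sum_{j>m}\frac{s^j}{j!},$$
$$\eta_m=e^{St}\big\{\sqrt n\,\tau_m(St)+\sqrt d\,\tau_m(ST)\big\},$$
$$\rho_n(\alpha)=\min_{m\ge1}\Big\{\binom{m+d}{d}+\eta_m\sqrt{\alpha d\log n}\Big\},\qquad h_n=d\,\rho_n(1)\log n .$$

**Theorem 1 (Uniqueness, sparsity and accuracy).** *Suppose Assumption 1 holds. Let the $W_i$ be independent $\mathrm{Gamma}(\alpha,\alpha)$ variables with $64(b+1)\log n\le\alpha\le n^b$, and put $\bar\rho_n=\rho_n(\alpha)+\log n$. With probability at least $1-Cn^{-b}$:*

1. *$s_{\rm ext}(W)\le C\bar\rho_n$, and $\widehat G_W$ is unique if $2(d+1)C\bar\rho_n\le n$.*
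2. *$\max_i|W_i-1|\le C\sqrt{(\log n)/\alpha}$.*
3. *$\Delta L_n(\widehat G_W)$ and $D_n(\widehat G_W)$ are at most $C\bar\rho_n/\alpha$.*
4. *$H^2(f_{\widehat G_W},f_{G^*})\le Ch_n/n$.*

**Proposition 1 (Size of the bound).** *Suppose Assumption 1 holds and $1\le\alpha\le n^b$.*

*(i) If $\gamma\le1$ and $m=\lceil2\log(n\alpha)/\log\log n\rceil$, then $\rho_n(\alpha)\le\binom{m+d}{d}+1=n^{o(1)}$ for large $n$.*

*(ii) If $\alpha=n^{a+o(1)}$, then $\rho_n(\alpha)\le n^{\max\{(1+a)\psi,\;a/2+\beta\}+o(1)}$. In particular, $h_n\le n^{\kappa+o(1)}$.*

For fixed $d$, part (i) gives $\rho_n(\alpha)=O\{(\log n/\log\log n)^d\}$, which recovers Theorem 1 and Corollary 1 of Jiang (2026). For growing $d$, substituting part (ii) into Theorem 1 gives the following.

**Corollary 1.** *Suppose Assumption 1 holds with $\beta<1$. For every fixed $b$, each statement below holds with probability at least $1-Cn^{-b}$ for large $n$.*

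*(i) If $\alpha/\log n\to\infty$ and $\alpha=n^{o(1)}$, then $\widehat G_W$ is unique and has at most $n^{\kappa+o(1)}$ atoms. Its squared Hellinger loss is at most $n^{\kappa-1+o(1)}$.*

*(ii) If $\alpha=n^a$ with $\max\{\psi/(1-\psi),2\beta\}<a<1$, then $\widehat G_W$ is unique, has at most $n^a$ atoms, and obeys the same Hellinger bound. In addition, $\Delta L_n(\widehat G_W)$ and $D_n(\widehat G_W)$ are polynomially small in $n$.*

### 2.4 The ordinary NPMLE and lower bounds

Write $V(G)=\int\|\theta-\bar\theta_G\|^2dG$.

**Theorem 2 (Sparsity without reweighting).** *Suppose Assumption 1 holds with $\beta<1$, $K\subset\mathbb S$ and $V(G^*)\ge n^{-o(1)}$. For any admissible weights, including $W=\mathbf 1$, and any $\varepsilon>0$, with probability tending to one the maximizer in (1) is unique and has at most $n^{\kappa+\varepsilon}$ atoms.*

**Theorem 3 (Lower bounds).** *Let $\mathbb S\subset K\subset B(0,S)$, let the weights be admissible, and fix $\varepsilon>0$.*

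*(i) If $\beta\le1$, there are distributions $G^*=G^*_n$ on $\mathbb S$ with $V(G^*)\ge S^2/2$ such that, with probability tending to one, every maximizer has at least $n^{\kappa-\varepsilon}$ support points.*

*(ii) If $S\sqrt d\ge(1+\varepsilon)\log n$, with no upper limit on $d$, then for every $G^*\in\mathcal P(K)$, with probability tending to one, every maximizer has at least $n$ support points.*

Thus $\kappa$ is the exact worst-case exponent both in Corollary 1(i) and in Theorem 2. Its two terms have different causes. An accurate fit must reproduce about $n^\psi$ moments of $G^*$. Separately, placing mass in the directions of individual observations raises the log-likelihood by about $n^\beta$, and a mixture with fewer atoms cannot gain that much.

## 3 An effective-dimension bound with an additive residual

Let $\Theta$ be a compact metric space and let $A:\Theta\to(0,\infty)^n$ be continuous. Let $\widehat v(w)$ maximize $w^\top\log v$ over $\operatorname{conv}A(\Theta)$, with maximum value $\Psi(w)$, and put $v_0=\widehat v(\mathbf 1)$. The definitions of $s_{\rm ext}$, $\Delta L_n$ and $D_n$ carry over to this setting. The Gaussian case is $A(\theta)=(\phi_d(x_i-\theta))_{i\le n}$.

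We use four facts from Jiang (2026, Lemmas 3, 4 and 1, and Proposition 3, respectively).

**Lemma 1 (Jiang).**

*(a) $\Psi$ is convex and continuously differentiable, and $\nabla\Psi=\log\widehat v$ is locally Lipschitz.*

*(b) An extreme optimizer has finitely many atoms $\theta_j$, and the vectors $A(\theta_j)$ are linearly independent. The function $s_{\rm ext}$ is Borel.*

*(c) For almost every $w$, the matrix $\operatorname{diag}(w)^{1/2}\nabla^2\Psi(w)\operatorname{diag}(w)^{1/2}$ dominates an orthogonal projection of rank $s_{\rm ext}(w)-1$.*

*(d) In the Gaussian case, for every $n,d$ and Lebesgue-almost every dataset, the maximizer is unique for each $w$ with $2(d+1)s_{\rm ext}(w)\le n$.*

**Theorem 4.** *Let $P$ be an orthogonal projection of rank $r$, and let $\mathcal R=\{(I-P)(A(\theta)/v_0):\theta\in\Theta\}$. Suppose that $\mathcal R\subset B(0,\eta)$ and that $\mathcal R$ contains a $1/(\alpha\sqrt n)$-net with at most $e^M$ points. Let $q\ge1$ and $\alpha\ge64(q+\log n)$, and put*
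$$\bar r=r+q+\eta\sqrt{\alpha(M+q)}.$$
*For independent $\mathrm{Gamma}(\alpha,\alpha)$ weights, with probability at least $1-9e^{-q}$,*
$$s_{\rm ext}(W)\le C\bar r,\qquad \max\{\Delta L_n(\widehat G_W),D_n(\widehat G_W)\}\le C\bar r/\alpha,$$
*where $C$ is universal.*

Theorem 2 of Jiang (2026) requires $\alpha\ge Cr$ and a residual below $(\alpha n\log n)^{-1/2}$. Here $r$ may be far larger than $\alpha$, and the residual may be large. The following inequality makes this possible, because it holds on the whole positive orthant.

**Lemma 2 (Global determinant moment).** *Let $u=\widehat v(W)/v_0-\mathbf 1$. For every $\alpha>0$,*
$$\mathbb E\Big[2^{s_{\rm ext}(W)-1}\exp\Big\{-\alpha\sum_i\big(W_iu_i-\log(1+u_i)\big)\Big\}\Big]\le1 .$$

## 4 Gaussian mixtures: residual width and accuracy

Assumption 1 is in force throughout this section.

### 4.1 Low-rank approximation on spread datasets

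Call a dataset *spread* if $\max_i\|x_i\|\le T$ and, for every unit vector $v$, fewer than $d$ of the numbers $|v^\top x_i|$ exceed $t$. On such a dataset, each function $e_\theta$ behaves as it would in one dimension, except at fewer than $d$ observations.

**Proposition 2.** *(i) The sample is spread with probability at least $1-2n^{-b-4}$.*

*(ii) For a spread dataset, $m\ge1$ and $\alpha\le n^b$, there is a projection $P$ that satisfies the hypotheses of Theorem 4 with $r\le2\binom{m+d}{d}$, $\eta=C\eta_m$ and $M=Cd\log n$.*

### 4.2 Hellinger accuracy

Let $\mathcal X=\{x:\|x\|\le T,\ |\bar\theta_{G^*}^\top x|\le St\}$, and write $\mathbf F_G=(F_G,\nabla F_G)$. One deviation bound serves both for accuracy and for Theorem 2.

**Lemma 3.** *Fix $w\in[1/2,3/2]^n$, a set $\mathcal G\subset\mathcal P(K)$ and a constant $\Lambda$. Let $\Xi_G:\mathbb R^d\to[-1,1]$, $G\in\mathcal G$, be measurable and vanish outside $\mathcal X$. Suppose that*
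$$\mathbb E\,\Xi_G(X_1)^2\le\sigma^2,\qquad |\Xi_G(x)-\Xi_{G'}(x)|\le\Lambda e^{St}\|\mathbf F_G(x)-\mathbf F_{G'}(x)\| .$$
*Then, with probability at least $1-n^{-b}$,*
$$\sup_{G\in\mathcal G}\Big|\sum_iw_i\{\Xi_G(X_i)-\mathbb E\,\Xi_G(X_1)\}\Big|\le C_\Lambda\big(\sigma\sqrt{nh_n}+h_n\big).$$

**Proposition 3.** *For each $w\in[1/2,3/2]^n$, with probability at least $1-2n^{-b}$, every maximizer satisfies $H^2(f_{\widehat G_w},f_{G^*})\le Ch_n/n$.*

In fixed dimension this is Jiang's rate. Saha and Guntuboyina (2020), Chen and Wu (2026) and Wang and Li (2026) study the logarithmic factors in such rates, which we do not try to optimize. We also need comparisons of norms with constants free of $d$.

**Lemma 4.** *Let $G,G'\in\mathcal P(K)$, $g=F_G-F_{G'}$ and $0<\varepsilon<1$. Then*
$$\|g\|_\phi^2\le C_\varepsilon H(f_G,f_{G'})^{2-2\varepsilon},\qquad \|\nabla g\|_\phi^2\le\|g\|_\phi^2\log n+n^{-2},\qquad \|\bar\theta_G-\bar\theta_{G'}\|\le\|g\|_\phi .$$
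*Moreover, $\mathbb P\{\max_iF_*(X_i)>n^\varepsilon\}\to0$.*

## 5 Curvature in the observations

Fix $w\in[1/2,3/2]^n$ and regard the maximized likelihood as a function of the data:
$$\Phi(x)=\max_{G\in\mathcal P(K)}\sum_iw_i\log F_G(x_i),\qquad x\in\mathbb R^{nd}.$$
This function is convex and Lipschitz. By Alexandrov's theorem it has a second-order expansion almost everywhere. Write $\mu_G=\nabla\log F_G$ for the posterior mean, and $\mu_*=\mu_{G^*}$.

**Lemma 5 (Support and curvature).** *Let $K\subset\mathbb S$, and suppose $\Phi$ has a second-order expansion at $x$. Then $\widehat\mu_i=\mu_{\widehat G_w}(x_i)$ equals $\nabla_{x_i}\Phi(x)/w_i$ for every maximizer. The quantity*
$$\Upsilon(x)=\operatorname{tr}\nabla^2\Phi(x)-\sum_iw_i(S^2-\|\widehat\mu_i\|^2)$$
*is nonnegative, and for every $\delta>0$,*
$$s_{\rm ext}(w)\le2\,\#\{i:\|\widehat\mu_i\|>S-\delta\}+8\Upsilon(x)/\delta^2 .$$

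Gaussian integration by parts bounds $\mathbb E\Upsilon$ by an empirical process, to which Lemma 3 applies. Measuring the size of a fit by such a divergence goes back to Stein (1981) and Meyer and Woodroofe (2000). What Lemma 5 adds is a lower bound on the divergence that does not depend on the masses of the atoms or on their separation.

## 6 Discussion

With bounded means, the exact maximizer remains sparse far beyond fixed dimension, and its support size changes behavior at $d\approx\log n$ and at $S\sqrt d\approx\log n$. The exponent is determined in two settings: slowly concentrating Gamma weights over the ball, and arbitrary admissible weights over the sphere with a nondegenerate $G^*$.

Three questions remain. First, Lemma 5 needs the atoms to lie away from the posterior means, so it does not count the interior atoms of the ordinary NPMLE over a ball. Second, for general $K$ and $\gamma>1$, we do not know whether the larger exponent in Proposition 1(ii) is attained when $\alpha$ grows polynomially. Third, we have not identified the $n^{o(1)}$ factors.

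## References

- Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
- Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51, 62–95.
- Evans, L. C. and Gariepy, R. F. (2015). *Measure Theory and Fine Properties of Functions*. CRC Press.
- Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.
- Jiang, H. (2026). Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.
- Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27, 887–906.
- Li, J. Q. and Barron, A. R. (1999). Mixture density estimation. *Advances in Neural Information Processing Systems* 12, 279–285.
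- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.
- Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 86–94.
- Ma, Y., Wu, Y. and Yang, P. (2025). On the best approximation by finite Gaussian mixtures. *IEEE Trans. Inform. Theory*.
- Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* 28, 863–884.
- Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28, 1083–1104.
- Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
- Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48, 738–762.
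- Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.
- van de Geer, S. (1996). Rates of convergence for the maximum likelihood estimator in mixture models. *J. Nonparametr. Statist.* 6, 293–310.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, H. (2026). Almost-sure uniqueness of the Gaussian location NPMLE. arXiv:2609.23903.
- Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

## Appendix A. Proofs of the main results

### A.1 Proof of Theorem 1

Condition on a spread dataset, which Proposition 2(i) provides with sufficient probability. Choose $m$ attaining $\rho_n(\alpha)$. Apply Theorem 4 with $q=b\log n$ and the projection of Proposition 2(ii). Then $\bar r\le C\bar\rho_n$, which proves part 3 and the support bound in part 1. The sample has a density, so Lemma 1(d) gives uniqueness.

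Part 2 follows from (2) below and a union bound. The same bound shows that $W\in[1/2,3/2]^n$ outside probability $2n^{-b}$. Conditioning on $W$ and applying Proposition 3 gives part 4. ∎

### A.2 Proof of Proposition 1

Let $m=(\nu+o(1))\log n/\log\log n$ with $\nu>0$. We have $\tau_m(s)\le2(es/m)^m$ for $m\ge es$. Hence $\tau_m(s)\le n^{-\nu/2+o(1)}$ whenever $s\le(\log n)^{1/2+o(1)}$. Also,
$$\binom{m+d}{d}\le\{e(1+d/m)\}^m\le n^{(\gamma-1)_+\nu+o(1)},\qquad e^{St}=n^{o(1)} .$$

If $\gamma\le1$, the bound on $\tau_m$ applies to both $St$ and $ST$. For the $m$ in part (i), it gives $\eta_m\sqrt{\alpha d\log n}\le(n\alpha)^{-1/2+o(1)}$. This proves (i), and also (ii) in this case.

If $\gamma>1$, use instead $\tau_m(ST)\le e^{ST}=n^{\beta+o(1)}$. Then
$$\rho_n(\alpha)\le n^{o(1)}\big\{n^{(\gamma-1)\nu}+n^{(1+a-\nu)/2}+n^{a/2+\beta}\big\}.$$
Taking $\nu=(1+a)/(2\gamma-1)$ proves (ii). ∎

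## Appendix B. Proof of the effective-dimension bound

### B.1 Proof of Lemma 2

Define $\mathcal F(w)=w\,\widehat v(w)/v_0$ on $(0,\infty)^n$. This map is locally Lipschitz. If $\mathcal F(w)=\mathcal F(w')$, then $\nabla\Psi(w)-\nabla\Psi(w')=\log w'-\log w$. Convexity of $\Psi$ gives
$$0\le-\sum_i(w_i-w_i')(\log w_i-\log w_i'),$$
so $w=w'$. Thus $\mathcal F$ is injective.

Its derivative is $\operatorname{diag}(\mathbf 1+u)\{I+\operatorname{diag}(w)\nabla^2\Psi(w)\}$. By Lemma 1(c), almost everywhere,
$$\det D\mathcal F(w)\ge2^{s_{\rm ext}(w)-1}\prod_i(1+u_i).$$
The product Gamma density $p$ satisfies
$$p(\mathcal F(w))/p(w)=\prod_i(1+u_i)^{\alpha-1}e^{-\alpha w_iu_i}.$$
The area formula for injective maps (Evans and Gariepy, 2015, Chapter 3) gives $\int p(\mathcal F(w))\det D\mathcal F(w)\,dw\le1$. Substituting the two displays proves the lemma. ∎

### B.2 Proof of Theorem 4

*Step 1: the weights.* Let $\xi=W-\mathbf 1$. For $|\lambda|\le\alpha/2$, the Gamma moment generating function gives $\mathbb Ee^{\lambda\xi_i}\le e^{\lambda^2/\alpha}$. Hence
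$$\mathbb P(|\xi_i|>s)\le2e^{-\alpha s^2/4},\qquad 0<s\le1,\tag{2}$$
and the event $E=\{\|\xi\|_\infty\le1/2\}$ fails with probability at most $2e^{-q}$.

For $|\lambda|>\alpha/2$ we have $|\lambda|/2\le\lambda^2/\alpha$. Therefore $\mathbb E[e^{\lambda\xi_i};|\xi_i|\le1/2]\le e^{\lambda^2/\alpha}$ for all real $\lambda$. Chernoff's bound then gives, for every vector $y$ and every $s>0$,
$$\mathbb P\big(E,\ |y^\top\xi|>2\|y\|\sqrt{s/\alpha}\big)\le2e^{-s}.$$

Apply this to the $n$ rows of $P$, to a $1/2$-net of size at most $5^r$ of the unit sphere in the range of $P$, and to the net of $\mathcal R$. Outside probability $8e^{-q}$, the event $E$ holds and
$$\|P\xi\|_\infty\le\tfrac14,\qquad B:=4\|P\xi\|^2+2\sup_{y\in\mathcal R}|\xi^\top y|\le C\bar r/\alpha .$$
We work on this event.

*Step 2: the fit.* Put $Q=\sum_iu_i^2/(1+u_i)$ and $L=-\sum_iu_i$. First-order optimality of $v_0$ gives $L\ge0$. First-order optimality of $\widehat v(W)$ gives $\sum_iW_iu_i/(1+u_i)\ge0$. Since $u_i=u_i/(1+u_i)+u_i^2/(1+u_i)$ and $W_i\ge1/2$,
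$$\xi^\top u=\sum_iW_iu_i+L\ge Q/2+L .$$

We bound the left side by an offset argument, in the spirit of Liang, Rakhlin and Sridharan (2015). For $|z|\le1$ and $s>-1$,
$$zs\le\frac{s^2}{1+s}+z^2,$$
because the quadratic $(1-z)s^2-z(1-z)s+z^2$ in $s$ is nonnegative. Taking $z=4(P\xi)_i$ and summing gives $(P\xi)^\top u\le Q/4+4\|P\xi\|^2$. The vector $(I-P)u$ is a difference of two points of $\operatorname{conv}\mathcal R$. Hence $\xi^\top u\le Q/4+B$, and so
$$Q/4+L\le B,\qquad \xi^\top u\le2B .$$

*Step 3: conclusion.* Both $s-\log(1+s)$ and $\log^2(1+s)$ are at most $s^2/(1+s)$. It follows that $\Delta L_n\le L+Q\le4B$ and $D_n\le Q\le4B$. It also follows that
$$\sum_i\{W_iu_i-\log(1+u_i)\}\le\xi^\top u+Q\le6B\le C\bar r/\alpha .$$
Lemma 2 and Markov's inequality now give $(s_{\rm ext}(W)-1)\log2\le C\bar r+q$ outside a further probability $e^{-q}$. ∎

## Appendix C. Gaussian approximation and Hellinger accuracy

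Under Assumption 1, $n^{-3}\le e_\theta(x)\le n^3$ for $\|\theta\|\le S$ and $\|x\|\le T$. We repeatedly use Jensen's inequality in the form
$$F_G(x)\ge\exp(\bar\theta_G^\top x-S^2/2).\tag{3}$$
Let
$$R_m(\theta,x)=e^{-\|\theta\|^2/2}\sum_{j>m}(\theta^\top x)^j/j!,$$
so that $e_\theta-R_m(\theta,\cdot)$ is a polynomial of degree at most $m$. For a spread dataset and $\|\theta\|\le S$,
$$\Big\{\sum_iR_m(\theta,x_i)^2\Big\}^{1/2}\le\sqrt n\,\tau_m(St)+\sqrt d\,\tau_m(ST)=e^{-St}\eta_m .\tag{4}$$
On $B(0,T)$, both $e_\theta(x)$ and $R_m(\theta,x)$ are $n^4$-Lipschitz in $\theta$. The set $K$ contains a $\delta$-net with at most $(1+2S/\delta)^d$ points.

### C.1 Proof of Proposition 2

(i) Write $X_i=\Theta_i+Z_i$, where $\|\Theta_i\|\le S$ and $Z_i$ is standard normal. Gaussian concentration gives $\mathbb P(\|X_i\|>T)\le n^{-b-5}$. For each fixed unit vector $v$, it also gives $\mathbb P(|v^\top X_i|>t)\le2n^{-b-5}$. In particular, $\mathbb P(X_1\notin\mathcal X)\le3n^{-b-5}$.

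Suppose $d$ observations satisfy $|v^\top X_i|>t$ for a common unit vector $v$. Then the $d\times d$ matrix of the corresponding $Z_i$ has operator norm above $\sqrt d\,(t-S)$. A standard Gaussian $d\times d$ matrix has norm above $2\sqrt d+s$ with probability at most $e^{-s^2/2}$ (Vershynin, 2018, Section 7.3). A union bound over at most $n^d$ subsets gives probability at most $n^{-d(b+4)}$.

(ii) Let $F_0=F_{\widehat G_{\mathbf 1}}$, so that $A_i(\theta)/v_{0,i}=e_\theta(x_i)/F_0(x_i)$. By (3) and spreadness, $F_0(x_i)\ge e^{-St-S^2/2}$ for all $i$ outside a set $I_0$ with $|I_0|<d$.

Let $P$ project onto the span of two families: the coordinate vectors indexed by $I_0$, and the vectors $(p(x_i)/F_0(x_i))_{i\le n}$ for polynomials $p$ of degree at most $m$. Its rank is at most $d+\binom{m+d}{d}\le2\binom{m+d}{d}$. By (4), we may take $\eta=e^{S^2/2}\eta_m$. Finally, $\theta\mapsto A(\theta)/v_0$ is $n^8$-Lipschitz, so a net of $K$ gives $M\le Cd\log n$. ∎

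### C.2 Proof of Lemma 3

Constants in this proof may depend on $\Lambda$. Suprema can be taken over countable sets, since $\Xi_G(x)$ is weakly continuous in $G$.

*Step 1: cells.* Choose $m$ attaining $\rho_n(1)$ and write
$$\mathbf F_G=\mathbf p_G+\int(1,\theta)R_m(\theta,\cdot)\,dG(\theta).$$
The vector polynomial $\mathbf p_G$ lies in a space of dimension $(d+1)\binom{m+d}{d}$, and it is bounded by $Cn^3$ on $B(0,T)$. By the volume bound for covering numbers, $\mathcal G$ splits into at most $e^{Ch_n}$ cells, within each of which $\mathbf p_G$ varies by at most $n^{-3}$ uniformly on $B(0,T)$.

*Step 2: expectation on one cell.* Let $Z$ be the supremum in the lemma restricted to one cell, and fix $G_1$ in that cell. Let $g_i\in\mathbb R$ and $\mathbf g_i\in\mathbb R^{d+1}$ be independent standard Gaussians. Gaussian symmetrization gives
$$\mathbb EZ\le C\sigma\sqrt n+C\,\mathbb E\sup_G\sum_ig_iw_i(\Xi_G-\Xi_{G_1})(X_i).$$
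Datasets that are not spread contribute $O(n\cdot n^{-b-4})$ to the last term.

Condition on a spread dataset. By the Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11), the conditional expectation of the supremum is at most
$$Ce^{St}\,\mathbb E\sup_G\sum_i\mathbf g_i^\top(\mathbf F_G-\mathbf F_{G_1})(x_i)\le Ce^{St}\Big\{n^{-1}+\mathbb E\sup_{\theta\in K}\sum_i\mathbf g_i^\top(1,\theta)R_m(\theta,x_i)\Big\}.$$
By (4), each variable in the last supremum has standard deviation at most $Ce^{-St}\eta_m$. Passing to an $n^{-8}$-net of $K$ bounds that expectation by $Ce^{-St}\eta_m\sqrt{d\log n}+n^{-1}$. Therefore $\mathbb EZ\le C(\sigma\sqrt n+h_n)$.

*Step 3: concentration.* We use Talagrand's inequality for independent summands (Massart, 2000, Theorem 4). If the summands are bounded by a constant and their total variance is at most $\varsigma^2$, it states that
$$\mathbb P\{Z>2\mathbb EZ+C\varsigma\sqrt s+Cs\}\le e^{-s}.$$
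Here $\varsigma^2\le Cn\sigma^2$. Take $s$ to be a large multiple of $h_n\ge\log n$ and sum over the cells. ∎

### C.3 Proof of Proposition 3

We use the standard test function for convex models (van de Geer, 1996). Put
$$\Xi_G=\frac{f_G-f_{G^*}}{f_G+f_{G^*}}\mathbf 1_{\mathcal X},\qquad \chi(G)=\int\frac{(f_G-f_{G^*})^2}{f_G+f_{G^*}}\ge H^2(f_G,f_{G^*}).$$
Then $\mathbb E\,\Xi_G^2\le\chi(G)$ and $\mathbb E\,\Xi_G\le-\chi(G)/2+3n^{-b-5}$. As a function of $F_G(x)$, $\Xi_G(x)$ is Lipschitz with constant $2/F_*(x)$. By (3), this constant is at most $Ce^{St}$ on $\mathcal X$.

Let $\sigma^2=C'h_n/n$ and $\mathcal G=\{G:\chi(G)=\sigma^2\}$. Suppose that all observations lie in $\mathcal X$ and that a maximizer has $\chi(\widehat G_w)>\sigma^2$. The segment from $G^*$ to $\widehat G_w$ then contains some $G\in\mathcal G$. By concavity, the objective is nondecreasing along this segment. Its derivative at $(G^*+G)/2$ therefore gives $\sum_iw_i\Xi_G(X_i)\ge0$.

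The supremum in Lemma 3 is then at least $n\sigma^2/8=C'h_n/8$. For a large constant $C'$, this exceeds the bound $C(\sqrt{C'}+1)h_n$ of that lemma. ∎

### C.4 Proof of Lemma 4

For $p\ge1$, Jensen's inequality gives $\int F_G^p\phi_d\le e^{p(p-1)S^2/2}$. Since $\mathbb EF_*(X_1)^p=\int F_*^{p+1}\phi_d$, Markov's inequality with large $p$ proves the last claim.

Next,
$$g^2\le2\big|\sqrt{F_G}-\sqrt{F_{G'}}\big|^{2-2\varepsilon}(F_G+F_{G'})^{1+\varepsilon},$$
and Hölder's inequality proves the first claim.

Let $g_j$ be the component of degree $j$ in the Hermite expansion of $g$. Then $\|g_j\|_\phi^2\le4S^{2j}/j!$ and $\|\nabla g\|_\phi^2=\sum_jj\|g_j\|_\phi^2$. Splitting this sum at $j=\log n$ proves the second claim. The third follows from $\|g_1\|_\phi=\|\bar\theta_G-\bar\theta_{G'}\|$. ∎

## Appendix D. The ordinary NPMLE on a sphere

We use the first-order conditions for (1): every maximizer, with $F=F_{\widehat G_w}$, satisfies
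$$\sum_iw_i\frac{e_\theta(x_i)}{F(x_i)}\le\sum_iw_i\quad\text{for }\theta\in K,\text{ with equality on the support of }\widehat G_w.\tag{5}$$

### D.1 Proof of Lemma 5

Each maximizer supplies a smooth minorant of $\Phi$ that touches $\Phi$ at $x$. This proves the formula for $\widehat\mu_i$.

Take an extreme optimizer $G$ with atoms $\theta_1,\dots,\theta_k$, and write $F=F_G$ and $\mu=\mu_G$. On $\mathcal V=\operatorname{span}(e_{\theta_1},\dots,e_{\theta_k})$, define
$$\langle g,g'\rangle=\sum_iw_i\frac{g(x_i)g'(x_i)}{F(x_i)^2}.$$
This is an inner product by Lemma 1(b). Let $g_1,\dots,g_k$ be the Gram–Schmidt basis obtained from the $e_{\theta_j}$, and put $u_j=g_j/F$.

*Step 1: a Hessian bound.* By (5), a function $g=\sum_jc_je_{\theta_j}$ is orthogonal to $F$ exactly when $\sum_jc_j=0$. In that case $F+sg$ is feasible for small $|s|$. For $\zeta\in\mathbb R^{nd}$, expand the inequality
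$$\Phi(x+s\zeta)\ge\sum_iw_i\log(F+sg)(x_i+s\zeta_i)$$
to second order in $s$. This gives
$$\zeta^\top\nabla^2\Phi(x)\,\zeta\ge\sum_iw_i\zeta_i^\top\nabla\mu(x_i)\zeta_i+2\ell(g)-\langle g,g\rangle,\qquad \ell(g)=\sum_iw_i\zeta_i^\top\nabla(g/F)(x_i).$$

Since $\ell(F)=0$, the choice $g=\sum_j\ell(g_j)g_j$ is orthogonal to $F$. For this choice, the last two terms equal $\sum_j\ell(g_j)^2$. Now sum over the coordinate vectors $\zeta$. On the sphere, $\operatorname{div}\mu=S^2-\|\mu\|^2$. Using also $w_i\ge1/2$, we obtain
$$2\Upsilon\ge\sum_{j=1}^k\sum_iw_i\|\nabla u_j(x_i)\|^2 .\tag{6}$$

*Step 2: triangularity.* For each coordinate $a$, the function $\partial_ag_j-\theta_{j,a}g_j$ lies in the span of $g_1,\dots,g_{j-1}$. Hence $\langle g_j,\partial_ag_j\rangle=\theta_{j,a}$. Put $\pi_{ji}=w_iu_j(x_i)^2$. Since $\nabla u_j=\nabla g_j/F-u_j\mu$,
$$\sum_iw_iu_j(x_i)\nabla u_j(x_i)=\theta_j-\sum_i\pi_{ji}\widehat\mu_i .$$
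Orthonormality gives $\sum_i\pi_{ji}=1$ and $\sum_j\pi_{ji}\le1$. By Cauchy–Schwarz and $\|\theta_j\|=S$,
$$\sum_iw_i\|\nabla u_j(x_i)\|^2\ge\Big(S-\sum_i\pi_{ji}\|\widehat\mu_i\|\Big)^2 .$$

*Step 3: counting.* Let $I=\{i:\|\widehat\mu_i\|>S-\delta\}$. At most $2|I|$ indices $j$ have $\sum_{i\in I}\pi_{ji}>1/2$. Every other $j$ contributes at least $\delta^2/4$ to (6). Thus $k\le2|I|+8\Upsilon/\delta^2$. ∎

### D.2 Proof of Theorem 2

Condition on $W=w\in[1/2,3/2]^n$ and take $b=4$. All estimates below are uniform in $w$.

*Step 1: posterior means.* Let $\mathcal G=\{G:H^2(f_G,f_{G^*})\le Ch_n/n\}$, with $C$ as in Proposition 3. By Proposition 1, $h_n/n\le n^{\kappa-1+o(1)}$, and $\kappa<1$. Lemma 4 therefore gives $T\|\bar\theta_G-\bar\theta_{G^*}\|\le1$ on $\mathcal G$. By (3), $F_G\ge ce^{-St}$ on $\mathcal X$ for all $G\in\mathcal G$.

We have the identity
$$\mu_G-\mu_{G'}=\frac{\nabla(F_G-F_{G'})-\mu_G(F_G-F_{G'})}{F_{G'}}.$$
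For $G,G'\in\mathcal G$, it shows that $\|\mu_G-\mu_{G'}\|\le Ce^{St}\|\mathbf F_G-\mathbf F_{G'}\|$ on $\mathcal X$. Taking $G'=G^*$ and using Lemma 4, it also shows that
$$\sup_{G\in\mathcal G}\mathbb E\big[\|\mu_G-\mu_*\|^2(X_1)\mathbf 1_{\mathcal X}(X_1)\big]\le n^{\kappa-1+o(1)} .$$

*Step 2: two empirical sums.* Put
$$\mathcal A_G(x)=(x-\mu_*(x))^\top\mu_G(x)-S^2+\|\mu_G(x)\|^2,\qquad \mathcal B_G=\mathcal A_G-\mathcal A_{G^*}.$$
Direct calculation gives $\mathcal B_G=(x+\mu_G)^\top(\mu_G-\mu_*)$. Since $\nabla\log f_{G^*}=\mu_*-x$, integration by parts gives $\mathbb E\mathcal A_G(X_1)=0$ for every fixed $G$. It follows that $|\mathbb E\mathcal B_G\mathbf 1_{\mathcal X}|\le n^{-2}$.

By Step 1, Lemma 3 applies with $\sigma^2=n^{\kappa-1+o(1)}$ to each of the families
$$\frac{\|\mu_G-\mu_*\|^2\,\mathbf 1_{\mathcal X}}{4S^2},\qquad \frac{\mathcal B_G\,\mathbf 1_{\mathcal X}}{2S(T+S)}.$$
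Together with Proposition 3, this shows that outside probability $Cn^{-4}$,
$$\sum_i\|\widehat\mu_i-\mu_*(X_i)\|^2\le n^{\kappa+o(1)},\qquad \sum_iw_i\mathcal B_{\widehat G_w}(X_i)\le n^{\kappa+o(1)} .\tag{7}$$

*Step 3: expected curvature.* The distributional Laplacian of a convex function is a nonnegative measure whose absolutely continuous part has density $\operatorname{tr}\nabla^2\Phi$ (Evans and Gariepy, 2015, Chapter 6). The gradient of $\Phi$ is bounded, so we may integrate by parts against $\prod_if_{G^*}(x_i)$:
$$\mathbb E\operatorname{tr}\nabla^2\Phi(X)\le\mathbb E\sum_iw_i\widehat\mu_i^\top\{X_i-\mu_*(X_i)\}.$$
Consequently,
$$\mathbb E\Upsilon\le\mathbb E\sum_iw_i\mathcal A_{\widehat G_w}(X_i)=\mathbb E\sum_iw_i\mathcal B_{\widehat G_w}(X_i).$$
The last sum is always bounded in absolute value by $C\sum_i(\|X_i\|+S)$. By Cauchy–Schwarz, the exceptional event in (7) contributes $o(1)$. Hence $\mathbb E\Upsilon\le n^{\kappa+o(1)}$.

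*Step 4: distance from the sphere.* Let $\vartheta$ be the mean of $\theta+\theta'$ under the probability measure proportional to $\|\theta-\theta'\|^2dG^*(\theta)\,dG^*(\theta')$. It is deterministic, and $\|\vartheta\|\le2S$. Jensen's inequality gives
$$S^2-\|\mu_*(x)\|^2=\frac{\iint\|\theta-\theta'\|^2e_\theta(x)e_{\theta'}(x)\,dG^*dG^*}{2F_*(x)^2}\ge\frac{V(G^*)e^{\vartheta^\top x-S^2}}{F_*(x)^2}.$$
With probability tending to one, $|\vartheta^\top X_i|\le2St$ and $F_*(X_i)\le n^{\varepsilon/10}$ for all $i$. Then $\|\mu_*(X_i)\|\le S-2\delta$ for all $i$, where $\delta=n^{-\varepsilon/4}$.

By (7), at most $n^{\kappa+\varepsilon/2+o(1)}$ indices satisfy $\|\widehat\mu_i\|>S-\delta$. Lemma 5, Step 3 and Markov's inequality now give $s_{\rm ext}(w)\le n^{\kappa+\varepsilon}$ with probability tending to one. We may assume that $\kappa+\varepsilon<1$, and then Lemma 1(d) gives uniqueness. ∎

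## Appendix E. Proofs of the lower bounds

Condition on $W=w\in[1/2,3/2]^n$ and take $b=1$.

### E.1 Proof of Theorem 3(i)

If $\kappa=0$, the uniform distribution on $\mathbb S$ proves the claim. Assume therefore that $0<\varepsilon<\kappa$.

For $k\le n$, round the locations and masses of all distributions with at most $k$ atoms to accuracy $n^{-12}$. This produces a deterministic set $\mathcal N_k\subset\mathcal P(K)$ with $\log|\mathcal N_k|\le Ckd\log n$. Every $G$ with at most $k$ atoms has some $G'\in\mathcal N_k$ such that
$$\|F_G-F_{G'}\|_\phi\le n^{-2},\qquad \sup_{\|x\|\le T}|\log F_G(x)-\log F_{G'}(x)|\le n^{-1}.$$

*Case 1: $\kappa=\psi$.* Here $\gamma>1$. We combine accuracy with an approximation lower bound, as Han, Shen and Wu (2026) do in fixed dimension using Ma, Wu and Yang (2025).

Choose $0<\nu<1/(2\gamma-1)$ with $(\gamma-1)\nu>\psi-\varepsilon$, and an odd integer $m\sim\nu\log n/\log\log n$. There are $N=\binom dm=n^{(\gamma-1)\nu+o(1)}$ subsets $I\subset\{1,\dots,d\}$ of size $m$. For $\omega\in\{\pm1\}^N$, put
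$$\theta_I=\frac{S}{\sqrt m}\mathbf 1_I,\qquad G_\omega=\frac1N\sum_I\delta_{\omega_I\theta_I}.$$
Each $G_\omega$ is supported on $\mathbb S$, and $\|\bar\theta_{G_\omega}\|^2\le S^2m/d\to0$. So $V(G_\omega)\ge S^2/2$.

The monomials $x^I=\prod_{a\in I}x_a$ are orthonormal in $L^2(\phi_d)$, and
$$M_I(G):=\int x^IF_G\,\phi_d=\int\theta^I\,dG .$$
Bessel's inequality gives $\|M(G)-M(G')\|\le\|F_G-F_{G'}\|_\phi$. With $\lambda=(S/\sqrt m)^m$, we have
$$M_I(G_\omega)=\omega_I\lambda/N,\qquad \lambda^2/N=n^{-\gamma\nu+o(1)} .$$

Fix $G'$. If $\|M(G')-M(G_\omega)\|^2\le\lambda^2/(4N)$, then $\omega_IM_I(G')\le0$ for at most $N/4$ subsets $I$. By Hoeffding's inequality, this holds for at most a fraction $e^{-N/8}$ of all $\omega$. Take $k=\lfloor cN/(d\log n)\rfloor$ with $c$ small enough that $|\mathcal N_k|<e^{N/8}$. Then some $\omega$ satisfies
$$\|F_{G'}-F_{G_\omega}\|_\phi^2>\lambda^2/(4N)\quad\text{for all }G'\in\mathcal N_k .$$

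Let $G^*$ be this $G_\omega$. By Propositions 1 and 3 and Lemma 4, with probability tending to one every maximizer satisfies
$$\|F_{\widehat G_w}-F_*\|_\phi^2\le n^{\psi-1+o(1)}=n^{-\gamma/(2\gamma-1)+o(1)}=o(\lambda^2/N).$$
Since also $n^{-4}=o(\lambda^2/N)$, no maximizer has at most $k$ atoms. For large $n$, $k\ge n^{\psi-\varepsilon}$.

*Case 2: $\kappa=\beta>\psi$.* Let $G^*$ be uniform on $\mathbb S$, and put $\Gamma(G)=\sum_iw_i\log(F_G/F_*)(X_i)$.

We first bound $\Gamma$ on sparse mixtures. For fixed $G'$, Jensen's inequality gives $\mathbb Ee^{2\Gamma(G')/3}\le1$, because $2w_i/3\le1$. Take $k=\lceil n^{\beta-\varepsilon}\rceil$. A union bound over $\mathcal N_k$ shows that, with probability tending to one,
$$\Gamma(G)\le Ckd\log n\quad\text{for all }G\text{ with at most }k\text{ atoms}.\tag{8}$$

We now construct a better fit. The points $\theta_i=SX_i/\|X_i\|$ are independent with law $G^*$. Let
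$$G_1=\frac12G^*+\frac1{2n}\sum_i\delta_{\theta_i},\qquad Y_{il}=\frac{e_{\theta_l}(X_i)}{F_*(X_i)}-1,\qquad \zeta_i=\frac1n\sum_{l\ne i}Y_{il}\ge-1 .$$
Then $(F_{G_1}/F_*)(X_i)=1+(Y_{ii}/n+\zeta_i)/2$.

For $l\ne i$, the variable $Y_{il}$ has mean zero given $X_i$, and also given $X_l$. By (3), $F_*\ge e^{-S^2/2}$, so $\mathbb EY_{il}^2\le e^{3S^2/2}$. Two such variables are uncorrelated unless they involve the same pair of indices. Therefore
$$\mathbb E\sum_i\zeta_i^2\le C,\qquad \mathbb E\Big(\sum_iw_i\zeta_i\Big)^2\le C .$$

With probability tending to one, $\|X_i\|\ge\sqrt d-t$ and $F_*(X_i)\le n^{\varepsilon/4}$ for all $i$. Since $e_{\theta_i}(X_i)=e^{S\|X_i\|-S^2/2}$, we then have $Y_{ii}/n\ge a_n:=n^{\beta-1-\varepsilon/2}$, and $a_n\to0$. The inequality $\log(1+y)\ge y-y^2$ for $y\ge-1/2$ gives
$$\Gamma(G_1)\ge\frac12\sum_iw_i(a_n-a_n^2+\zeta_i-\zeta_i^2)\ge\frac18n^{\beta-\varepsilon/2}-O_{\mathbb P}(1).$$
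This exceeds the bound in (8) with probability tending to one. So no maximizer has at most $k$ atoms. ∎

### E.2 Proof of Theorem 3(ii)

Put $y_i=X_i/\|X_i\|$ and $\delta=\varepsilon/(2+2\varepsilon)$. By Gaussian concentration and the independence of $y_i$ and $X_l$, with probability tending to one,
$$\min_i\|X_i\|\ge\sqrt d-t=(1-o(1))\sqrt d,\qquad \varrho:=\max_{i\ne l}|y_i^\top y_l|\le\frac t{\sqrt d-t}=o(1).$$
Work on this event, and let $F$ correspond to any maximizer. Taking $\theta=Sy_i$ in (5) gives
$$F(X_i)\ge c\,e^{S\|X_i\|}/n\quad\text{for every }i.\tag{9}$$

*Each observation needs a support point.* By (9), for each $i$ some support point $\theta$ satisfies $\theta^\top X_i\ge S\|X_i\|-\log n-C$. Dividing by $\|X_i\|$ gives
$$\theta^\top y_i\ge2\delta S-o(1)\ge\delta S .\tag{10}$$

*No support point serves two observations.* Let $\theta$ be any support point. The equality in (5), combined with (9), gives
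$$\sum_i\exp(\theta^\top X_i-S\|X_i\|)\ge c .\tag{11}$$

Suppose $J$ indices satisfy $\theta^\top y_i\ge\delta S$. The sum of the corresponding $y_i$ has norm at most $\sqrt{J+J^2\varrho}$, so $J\delta\le\sqrt{J+J^2\varrho}$. Hence $J\le2/\delta^2$ for large $n$. The remaining indices contribute to (11) at most
$$n\exp\{-(1-\delta)S(\sqrt d-t)\}\le n^{-\varepsilon/2+o(1)} .$$
So some index $i$ satisfies $\theta^\top X_i\ge S\|X_i\|-C_\varepsilon$. This implies $\|\theta-Sy_i\|^2\le C_\varepsilon/\sqrt d=o(1)$, and therefore $\theta^\top y_l=o(1)$ uniformly over $l\ne i$.

Each support point thus satisfies (10) for at most one index, while each of the $n$ indices needs such a point. The support has at least $n$ points. ∎
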